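# How Much Rank Does Base Model Rescaling Save? An Exact Law for α-LoRA

Claude

*Autonomous unpublished manuscript*

## Abstract

α-LoRA multiplies each row of a frozen weight matrix by a trainable scalar and adds a low-rank adapter. Its authors suggest sharing the scalars between modules. We ask how much adapter rank these scalars replace. Consider $L$ modules of size $d\times d$ with Gaussian base and target weights, and one real scaling vector shared by all of them. We prove that, with probability $1-O(e^{-c\sqrt d})$, adapters of ranks $d-k_1,\dots,d-k_L$ can represent the targets exactly if and only if $k_1^2+\dots+k_L^2\le d$. A single module therefore saves exactly $\lfloor\sqrt d\rfloor$ ranks. This value was known for complex scalings, while the known guarantee for real scalings of generic weights was logarithmic in $d$. The proof uses a second moment computation with complex Gaussian weights, and it extends to mixtures of base models.

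## 1 Introduction

Low-Rank Adaptation (LoRA) (Hu et al., 2022) replaces a frozen matrix $W$ by $W+AB$, where $AB$ has rank at most $r$. El Firdoussi et al. (2025) proposed α-LoRA,
$$W_{\rm new}=\operatorname{diag}(\alpha)W+AB,\qquad \alpha\in\mathbb R^d .$$
Their analysis, based on Random Matrix Theory (RMT), treats a scalar $\alpha$ and a linear classifier, so it involves no rank constraint. In their experiments the vectors learned for the square query and value matrices are similar, which leads them to suggest one vector for both, or for a whole attention module.

Both parts of the update alter the same matrix, so one may be traded against the other. *How many ranks of the adapter can $\alpha$ replace, and how is that saving divided when $\alpha$ is shared?*

Counting parameters gives an upper bound. Lowering the rank of a square matrix by $k$ imposes $k^2$ equations, and $\alpha$ has $d$ entries. The count does not give existence, because the equations are nonlinear and $\alpha$ must be real. Already for $d=4$ and $k=2$, there is an open set of weights with no real solution (Bernstein et al., 2020). We show that for Gaussian weights in high dimension the count is exact, even when there are as many equations as unknowns.

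**Summary of contributions.**

1. We determine which rank savings one shared real vector can achieve: those with $\sum_l k_l^2\le d$.
2. We deduce that the smallest common adapter rank is $d-\lfloor\sqrt{d/L}\rfloor$. For $L=1$, this gives the exact real completion rank of a natural random matrix with unknown diagonal.
3. We prove the same law, with $d$ replaced by $N$, for scalar mixtures of $N$ base models.

## 2 Related work

**Expressivity of adapters.** Zeng and Lee (2024) bound the rank that LoRA needs to represent a target network. Row scalings also occur in DoRA (Liu et al., 2024), and Li et al. (2026) bound the dimension of its image by a parameter count. The quantity $\min_D\operatorname{rank}(T-DW)$, with $D$ diagonal, appears in a depth lower bound of Chen et al. (2026). We evaluate it for Gaussian weights. We know of no earlier study of the rank saved by a shared scaling.

**Completion of an unknown diagonal.** For one module, $\operatorname{rank}(T-DW)=\operatorname{rank}(TW^{-1}-D)$, so our problem is a matrix completion problem. This is the closest earlier work. Bernstein et al. (2020, Proposition 5.7) show that the largest corank of a generic matrix is $\lfloor\sqrt d\rfloor$ over $\mathbb C$. Over $\mathbb R$, several values can occur on open sets. Dressler and Krone (2020, Proposition 4.1) show that a generic real matrix reaches corank $k$ when $d\ge(4^k-1)/3$. Their guarantee holds almost surely and is logarithmic. Ours holds with high probability and is optimal. The analogous parameter count for symmetric matrices is the bound of Ledermann (1937).

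**Real solutions of random equations.** Expected numbers of real solutions have been studied for eigenvalue problems (Edelman et al., 1994) and Schubert problems (Bürgisser and Lerario, 2020). A large expectation does not imply that a solution is likely to exist. Subag (2023) proves existence by a second moment argument for independent, rotation-invariant Gaussian polynomials. Our equations are determinantal and lie outside that model. We borrow the idea of reweighting a second moment from Achlioptas and Peres (2004). Hiding a planted structure by cancelling low moments is familiar from testing lower bounds (Diakonikolas et al., 2017).

## 3 Problem setting and Background

### 3.1 Theoretical Setting

We are given base weights $W_1,\dots,W_L$ and target weights $T_1,\dots,T_L$ in $\mathbb R^{d\times d}$.

**Definition 3.1 (Attainable saving).** A vector $\mathbf k\in\{0,\dots,d\}^L$ is *attainable* if there are $\alpha\in\mathbb R^d$, $A_l\in\mathbb R^{d\times(d-k_l)}$ and $B_l\in\mathbb R^{(d-k_l)\times d}$ such that
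$$\operatorname{diag}(\alpha)W_l+A_lB_l=T_l\qquad\text{for all } l.$$
Equivalently, $\operatorname{rank}(T_l-\operatorname{diag}(\alpha)W_l)\le d-k_l$ for all $l$.

**Remark 3.2 (About the worst case).** Some assumption on the weights is needed. If $W=I$ and $T$ is a Jordan block, then $T-\operatorname{diag}(\alpha)$ has rank at least $d-1$ for every $\alpha$.

### 3.2 RMT Background

Our main tool is the family of zonal polynomials. For a partition $\lambda$, let $|\lambda|$ be its size, and let $m_\lambda$ and $p_\lambda$ be the monomial and power-sum symmetric functions. Write $\preceq$ for the dominance order. Give symmetric functions the inner product in which the $p_\lambda$ are orthogonal and $\|p_\lambda\|^2=\prod_i(2i)^{n_i}n_i!$, where $n_i$ counts the parts equal to $i$. A symmetric function of a matrix is evaluated at its eigenvalues. Throughout, $O$ is a Haar orthogonal $d\times d$ matrix.

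**Lemma 3.3 (Zonal polynomials).** There is an orthogonal basis $(P_\lambda)$ with the following properties, where $b_\lambda=\|P_\lambda\|^{-2}$.

- **(Z1)** $P_\lambda-m_\lambda$ is a linear combination of the $m_\mu$ with $\mu\prec\lambda$.
- **(Z2)** $\prod_{i,a}(1-x_iy_a)^{-1/2}=\sum_\lambda b_\lambda P_\lambda(x)P_\lambda(y)$.
- **(Z3)** If $\lambda$ has at most $d$ parts and $H,H'$ are complex symmetric, then
$$\mathbb E_O P_\lambda(HOH'O^\top)=P_\lambda(H)P_\lambda(H')/P_\lambda(I_d).$$
- **(Z4)** For $X\succ0$ and $s\in\mathbb R^d$, put $\Omega_s(X)=\mathbb E_O\prod_a r_a(O^\top XO)^{s_a}$, where $r_a$ is the ratio of the leading principal minors of orders $a$ and $a-1$. Then $\Omega_s(X)$ is a symmetric function of $(s_a-a/2)_{a\le d}$. For a partition with at most $d$ parts, $\Omega_\lambda(X)=P_\lambda(X)/P_\lambda(I_d)$.

For (Z1) and (Z2), see Macdonald (1995, VI.10, with Jack parameter 2). Property (Z3) is Theorem 7.2.5 of Muirhead (1982), and it extends to complex matrices because it is a polynomial identity. For (Z4), see Faraut and Korányi (1994, XI.3 and XIV.3).

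## 4 Main results

**Assumption 4.1 (Gaussian weights).** We have $W_l=X_l$ and $T_l=\beta X_l+\sigma Y_l$, where $\beta\in\mathbb R$, $\sigma>0$, and all entries of the $X_l$ and $Y_l$ are independent $\mathcal N(0,1)$ variables.

Here $\beta$ measures the alignment between base and target, and $\sigma$ may be arbitrarily small. Plain LoRA almost surely needs rank $d$ in every module.

> **Theorem 4.2 (Exact law for the rank saving).** There are absolute constants $C,c>0$ such that, under Assumption 4.1, the following holds for all $d$, $L$ and $\mathbf k$.
>
> 1. If $\sum_lk_l^2>d$, then almost surely $\mathbf k$ is not attainable.
> 2. If $\sum_lk_l^2\le d$, then $\mathbf k$ is attainable with probability at least $1-Ce^{-c\sqrt d}$.

The scaling vector thus provides a budget of $d$, and saving $k$ ranks in a module costs $k^2$. The budget can be split in any prescribed way and spent completely. Multiplying $W_l$ and $T_l$ on the right by the same invertible matrix changes no rank, so each module may also have its own nonsingular input covariance.

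> **Corollary 4.3 (Optimal ranks).** Let $k^\star=\lfloor\sqrt{d/L}\rfloor$. With probability at least $1-Ce^{-c\sqrt d}$, the smallest common adapter rank is $d-k^\star$, and the largest total saving $\sum_l k_l$ is
> $$Lk^\star+\left\lfloor\frac{d-L(k^\star)^2}{2k^\star+1}\right\rfloor .$$
> In particular, for one module,
> $$\min_{\alpha\in\mathbb R^d}\operatorname{rank}(T-\operatorname{diag}(\alpha)W)=d-\lfloor\sqrt d\rfloor .$$

Sharing one vector between query and value halves the number of scaling parameters and asymptotically keeps a fraction $1/\sqrt2$ of the saving. For $L=o(d)$, the same $d$ parameters save $(1+o(1))\sqrt{Ld}$ ranks in total.

El Firdoussi et al. (2025) also consider several sources with one scalar each. For this variant, let $W_{t,l}$ ($t\le N$) and $Y_l$ be independent standard Gaussian matrices, and let $T_l=\sum_t\beta_tW_{t,l}+\sigma Y_l$. Call $\mathbf k$ attainable if some $\alpha\in\mathbb R^N$ satisfies $\operatorname{rank}(T_l-\sum_t\alpha_tW_{t,l})\le d-k_l$ for all $l$.

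> **Theorem 4.4 (Several sources).** Let $1\le N\le d^2/\log^6d$. If $\sum_lk_l^2>N$, then almost surely $\mathbf k$ is not attainable. Otherwise it is attainable with probability $1-o(1)$ as $d\to\infty$, uniformly in $N$, $L$ and $\mathbf k$.

For exact representation, rescaling the rows of one base model is therefore worth as much as mixing $d$ independent base models.

**Idea of the proof.** We build a random variable $Z$ of mean one that is negligible unless an extremely accurate approximate solution exists, and we show that its variance is small.

The obvious choice averages the likelihood ratio of a Gaussian matrix with a planted $k$-dimensional kernel. Its covariance is $I-H$, where $H$ is a projector. The traces $\operatorname{Tr}H^m=k$ then make the second moment too large.

An existence proof does not need $Z$ to be positive. We therefore give $H$ additional *complex* eigenvalues, which cancel the first $\lfloor\sqrt d/2\rfloor$ traces and leave the kernel intact. Zonal polynomials give an exact formula for the resulting variance (Appendix B). A semialgebraic argument then turns approximate solutions into exact ones (Appendix C).

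## 5 Conclusion and limitations

We determined exactly how much adapter rank base model rescaling replaces for Gaussian weights, with or without sharing. In high dimension, real scalings attain the parameter count.

The results concern square modules and exact representation of an unstructured update, so the ranks involved are close to $d$. They do not address generalization at the small ranks used in practice. The proof gives no efficient algorithm for finding $\alpha$. Its constants are not optimized, and we report no experiments. Finally, we bound the probability that the real rank exceeds the parameter count, but we do not determine which larger ranks occur on open sets.

# Appendix

Appendix A proves four lemmas. Appendix B constructs $Z$ and bounds its variance. Appendix C deduces Theorem 4.2 and Corollary 4.3, and Appendix D proves Theorem 4.4.

**Notations.** The letters $C,c$ denote positive absolute constants that may change from line to line. We assume that $d$ is large, since bounded $d$ is covered by enlarging $C$.

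## A Useful results

### A.1 Complex Gaussian weights

For $\zeta\in\mathbb C$ with $|\zeta|<1$, define, with the principal square root,
$$g_\zeta(x)=(1-\zeta)^{-1/2}\exp\Big(-\frac{\zeta x^2}{2(1-\zeta)}\Big).$$
For real $\zeta$, this is the density of $\mathcal N(0,1-\zeta)$ with respect to $\mathcal N(0,1)$. For $H=O\operatorname{diag}(\zeta_1,\dots,\zeta_d)O^\top$ with all $|\zeta_a|<1$, put $g_H(x)=\prod_ag_{\zeta_a}((O^\top x)_a)$.

**Lemma A.1.** Let $x,x'$ be jointly Gaussian standard vectors with $\mathbb E\,xx'^\top=\rho I$. Then
$$\mathbb E\,g_H(x)=1,\qquad \mathbb E\,g_H(x)\overline{g_{H'}(x')}=\det(I-\rho^2H\overline{H'})^{-1/2},$$
where the principal root is taken eigenvalue by eigenvalue.

*Proof.* For real $H,H'$, the first identity is clear. The second Gaussian integral equals
$$\det\begin{pmatrix}I&\rho H'\\ \rho H&I\end{pmatrix}^{-1/2}=\det(I-\rho^2HH')^{-1/2}.$$
Since $\operatorname{Re}\frac{\zeta}{1-\zeta}>-\frac12$, the functions $g_\zeta$ are dominated in Gaussian $L^2$, locally uniformly in $\zeta$. Both sides of each identity are therefore analytic in the eigenvalues of $H$ and $\overline{H'}$ on the unit polydisc, and the identities extend. ∎

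### A.2 A polynomial that cancels low moments

For an integer $M\ge2$, let
$$q(z)=1-\frac1M\sum_{a=M+1}^{2M}z^a=\prod_{a=1}^{2M}(1-\zeta_az).$$
This polynomial vanishes at $1$ and has no zero in the open unit disc. So all $|\zeta_a|\le1$, and we may take $\zeta_1=1$. Put
$$\pi_m=\sum_a\zeta_a^m\in\mathbb R,\qquad \Pi(z)=\sum_{m\ge1}\frac{\pi_m^2z^m}{m}.$$

**Lemma A.2.**

(a) For $|z|\le1$, we have $c|1-z|\le|q(z)|\le2M|1-z|$.

(b) For $0<z<1$,
$$\Pi(z)\le\frac{4z^M}{1-z},\qquad \Pi(z)\le C+\log\Big(1+\frac1{M(1-z)}\Big).$$

*Proof.* (a) Write $q_1(z)=q(z)/(1-z)=\sum_{m<2M}v_mz^m$. Here $0\le v_m\le1$, and $v_m=1$ for $m\le M$. Hence $|q_1|\le2M$ and $|q_1'|\le2M^2$ on the disc.

Let $z=e^{it}$ with $|t|\le\pi$. If $|t|\le1/(2M)$, then $\operatorname{Re}q_1(z)\ge M/2$. Otherwise,
$$|q(z)|\ge1-\left|\frac{\sin(Mt/2)}{M\sin(t/2)}\right|\ge1-\cos\tfrac18,$$
because the ratio decreases on $[0,2\pi/M]$ and is at most $1/2$ in absolute value beyond. So $|q_1|\ge c$ on the circle. The minimum modulus principle extends this bound to the disc.

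(b) We have $\sum_{m\ge1}\pi_mz^m=-zq'/q$. Comparing coefficients gives $\pi_m=0$ for $1\le m\le M$ and $\pi_m=m/M$ for $M<m\le2M$. Each later $\pi_m$ is an average of earlier ones. Thus $0\le\pi_m\le2$, which gives the first bound.

Next,
$$\sum_{m\ge1}(\pi_m-1)z^m=-\frac{zq_1'}{q_1}=-\frac{zq'}{q}-\frac z{1-z}.$$
At $z=e^{it}$, this has modulus at most $4M$ if $|t|\le1/(2M)$. Otherwise it has modulus at most $C/|t|$, since $|q'|\le C/|t|$ by Abel summation. Parseval's identity gives $\sum_m(\pi_m-1)^2\le CM$, and Cauchy–Schwarz gives $\sum_{m>M}|\pi_m^2-1|/m\le C$. Finally,
$$\sum_{m>M}\frac{z^m}m\le\int_{M(1-z)}^\infty\frac{e^{-x}}x\,dx\le1+\log\Big(1+\frac1{M(1-z)}\Big).\qquad∎$$

### A.3 Averages of zonal polynomials

Let $\boldsymbol\lambda=(\lambda^1,\dots,\lambda^L)$ be a tuple of partitions with at most $d$ parts each. Its size and its *excess* are
$$|\boldsymbol\lambda|=\sum_l|\lambda^l|,\qquad \operatorname{ex}(\boldsymbol\lambda)=|\boldsymbol\lambda|-\max_l\lambda^l_1 .$$
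For $\theta$ uniform on $[0,2\pi)^d$, put
$$\varphi(\boldsymbol\lambda)=\mathbb E_\theta\prod_l\Omega_{\lambda^l}\big(\operatorname{diag}(\cos^2\theta)\big)\in[0,1].$$

**Lemma A.3.** Let $j=|\boldsymbol\lambda|\ge1$.

(i) We have $\varphi(\boldsymbol\lambda)\le(Cd/j)^{d/4}$. If $K$ is a sufficiently large constant and $j\le Kd$, then $\varphi(\boldsymbol\lambda)\le e^{-j/K}$.

(ii) If $j\ge d$, then $\varphi(\boldsymbol\lambda)\le\big(C\sqrt{d/j}\,\log j\big)^d$.

(iii) If $t$ is an integer with $1\le t\le j/4$ and $\operatorname{ex}(\boldsymbol\lambda)\ge2t$, then $\varphi(\boldsymbol\lambda)\le\big(C\sqrt{d/j}\,\log(j/t)\big)^d$.

*Proof.* Fix $\theta$ with all cosines nonzero, and omit the argument of $\Omega$. For a uniform unit vector $o$, put
$$Q(o)=\sum_io_i^2\sin^2\theta_i,\qquad u(a)=\mathbb E_oe^{-aQ(o)}.$$
The function $u$ is nonincreasing, and Jensen's inequality gives $u(a)u(b)\le u(a+b)$.

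**One partition.** If $\lambda\preceq\mu$, then $\Omega_\lambda\le\Omega_\mu$ (cf. McSwiggen and Novak, 2022). Indeed, $(\lambda_a-a/2)_a$ lies in the convex hull of the permutations of $(\mu_a-a/2)_a$. By (Z4), $\Omega_s$ is convex and symmetric in these coordinates.

Suppose that $|\lambda|=n$, $\lambda_1\le n-t$ and $0\le t\le n/2$. Then $\lambda\preceq(n-t,t)$. Since $r_2$ is at most the second diagonal entry,
$$\Omega_\lambda\le\mathbb E\exp\big(-(n-t)Q(o_1)-tQ(o_2)\big),$$
where $o_1,o_2$ are the first two columns of $O$. Taking $t=0$ gives $\Omega_\lambda\le u(n)$.

For general $t$, obtain $o_1,o_2$ by Gram–Schmidt from independent uniform unit vectors $o,o'$. Then $Q(o')\le Q(o_1)+Q(o_2)$, and so
$$(n-t)Q(o_1)+tQ(o_2)\ge\tfrac n4Q(o)+\tfrac t2Q(o').$$
Hence $\Omega_\lambda\le u(n/4)u(t/2)$.

**A tuple.** We always have $\prod_l\Omega_{\lambda^l}\le u(j)$. Under the hypothesis of (iii), we claim that
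$$\prod_l\Omega_{\lambda^l}\le u(j/8)\,u(t/2).\tag{1}$$
If some $|\lambda^l|$ exceeds $j-t$, that partition has at least $t$ boxes outside its first row, and the previous step applies.

Otherwise the partitions split into two groups, each of total size at least $t$. For the first group, take one partition of size at least $t$ if there is one, and otherwise add partitions until their total first reaches $t$. One of the groups has size at least $j/2$, so (1) follows from $u(a)u(b)\le u(a+b)$.

**Averaging over $\theta$.** For $0\le\gamma<1$ and a standard Gaussian vector $x$, polar decomposition and Jensen's inequality give
$$\mathbb E\prod_i|o_i|^{-\gamma}=\frac{(\mathbb E|x_1|^{-\gamma})^d}{\mathbb E\|x\|^{-\gamma d}}\le\Big(\frac{2d^{\gamma/2}}{1-\gamma}\Big)^d.$$
Also $\mathbb Ee^{-y\sin^2\theta_1}\le\min(1,y^{-1/2})$. Let $\gamma_1,\gamma_2\in[0,1)$ with $\gamma_1+\gamma_2\le1$. For $y=y_1+y_2$ with $y_1,y_2\ge0$, this minimum is at most $y_1^{-\gamma_1/2}y_2^{-\gamma_2/2}$. Therefore
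$$\mathbb E_\theta\,u(a_1)u(a_2)\le\left(\frac{4\,(d/a_1)^{\gamma_1/2}(d/a_2)^{\gamma_2/2}}{(1-\gamma_1)(1-\gamma_2)}\right)^d.\tag{2}$$
With $\gamma_2=0$, this bounds $\mathbb E_\theta u(a_1)$.

Taking $\gamma_1=1/2$ proves the first part of (i). The second part follows from $\mathbb E_\theta u(j)\le(\mathbb E_\theta u(Kd))^{j/(Kd)}$. Taking $\gamma_1=1-1/\log j$ proves (ii). For (iii), combine (1) and (2) with $\gamma_2=1/(2\log(j/t))$ and $\gamma_1=1-\gamma_2$. ∎

### A.4 Partitions with one long row

The factor $\log j$ in Lemma A.3(ii) is too large for the values of $j$ we need. The next lemma shows that the partitions not covered by (iii) have little weight.

Let $k\ge1$ with $2Mk\le d$. Let $\zeta^{[k]}\in\mathbb C^d$ consist of $k$ copies of $(\zeta_1,\dots,\zeta_{2M})$, padded with zeros, and put
$$w_k(\lambda)=b_\lambda|P_\lambda(\zeta^{[k]})|^2 .$$
By (Z1), this vanishes when $\lambda$ has more than $d$ parts.

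**Lemma A.4.** For integers $\ell\ge1$ and $n\ge8\ell$,
$$\sum_{|\lambda|=n,\ \lambda_1\ge n-\ell}w_k(\lambda)\le2n^4\Big(\frac{Cdn}\ell\Big)^k\sum_{|\lambda|\le2\ell}w_k(\lambda).$$

*Proof.* Let $h(z)=q(z)^{-k/2}=\sum_{m\ge0}h_mz^m$. By (Z2), in infinitely many variables,
$$\Psi(x):=\prod_ih(x_i)=\sum_\lambda b_\lambda P_\lambda(\zeta^{[k]})P_\lambda(x).$$
Let $\Psi_n$ be the part of degree $n$, so that $\|\Psi_n\|^2=\sum_{|\lambda|=n}w_k(\lambda)$. The left side of the lemma is the squared norm of the projection of $\Psi_n$ onto the span of the $P_\lambda$ with $\lambda_1\ge n-\ell$. We construct a function of small norm with the same projection.

**Construction.** Let $\nu=\lfloor k/2\rfloor$, and let $S$ be the shift $(Sa)_i=a_{i+1}$. Choose $\chi:\mathbb Z\to[0,1]$ that equals $1$ on $[0,\ell]$, vanishes outside $[-\ell,2\ell]$, and satisfies
$$|(1-S)^b\chi|\le(2k/\ell)^b\qquad(0\le b\le\nu).$$
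For example, convolve the indicator of $[-\ell/2,3\ell/2]$ with $\nu$ copies of the uniform law on the integers of absolute value at most $\ell/(2\nu)$.

Put $a_i=\chi(i)h_{n-i}$ and $y=q(S)^{k/2}a$, where $q^{k/2}$ is expanded as a power series. All sums involved are finite, and $y_i=0$ for $i>2\ell$. Since $h(S)y=a$,
$$\sum_{i'=i}^{2\ell}h_{i'-i}\,y_{i'}=h_{n-i}\qquad(0\le i\le\ell).\tag{3}$$
Define $G=\sum_{i=0}^{2\ell}y_i\,p_{n-i}\Psi_i$.

Consider a monomial $x_1^{n-i}x^\mu$, where $x^\mu$ has degree $i\le\ell$ and does not involve $x_1$. In $p_{n-i'}\Psi_{i'}$, only the term $x_1^{n-i'}$ of the power sum can contribute to it, because $n-i'>\ell$. By (3), its coefficient in $G$ is $h_{n-i}\prod_ah_{\mu_a}$. This is also its coefficient in $\Psi_n$.

So $\Psi_n-G$ is a combination of the $m_\mu$ with $\mu_1<n-\ell$. By (Z1), it is a combination of the $P_\lambda$ with $\lambda_1<n-\ell$. Hence $G$ has the required projection.

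**Norm.** In the power-sum expansion of $p_{n-i}\Psi_i$, the unique largest part is always $n-i$. The terms of $G$ are therefore orthogonal, and
$$\|G\|^2=\sum_{i=0}^{2\ell}2(n-i)\,y_i^2\,\|\Psi_i\|^2.\tag{4}$$

It remains to bound $y_i$. Apply Lemma A.2(a) and Cauchy's estimate on $|z|=1-1/n$. For $b\le\nu$, the coefficients of $(1-z)^bh(z)$ up to degree $n$ have modulus at most $C^kn^{k/2-b}$. The discrete Leibniz rule then gives, for $i\ge0$,
$$|((1-S)^\nu a)_i|\le C^kn^{k/2}\Big(\frac{2k}\ell+\frac1n\Big)^\nu\le C^k\sqrt n\,\Big(\frac{3kn}\ell\Big)^\nu.$$
The function $q^{k/2}/(1-z)^\nu$ is bounded by $2(2M)^\nu$ on the disc, and so are its coefficients. Each $y_i$ with $i\ge0$ is thus a sum of at most $2\ell+1\le n$ terms, and $|y_i|\le n^{3/2}(Cdn/\ell)^{k/2}$. Substituting this in (4) proves the lemma. ∎

## B RMT analysis of the rescaled weights

Assume that $\kappa:=\sum_lk_l^2\le d$. Discard the modules with $k_l=0$, so that $L\le d$. Set
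$$M=\lfloor\sqrt d/2\rfloor,\qquad\delta=d^{-8d},\qquad\tau=1-\delta^4 .$$
Then $2Mk_l\le d$ for every $l$. We parametrize row scalings by angles:
$$F_l(\theta)=\operatorname{diag}(\cos\theta)X_l+\operatorname{diag}(\sin\theta)Y_l .$$
For fixed $\theta$, these are independent standard Gaussian matrices.

### B.1 Expectation

Let $H_l=\tau O_l\operatorname{diag}(\zeta^{[k_l]})O_l^\top$, with independent Haar matrices $O_l$. Writing $F_l(\theta)_i$ for row $i$, define
$$Z=\mathbb E_{\theta,O_1,\dots,O_L}\prod_{l=1}^L\prod_{i=1}^dg_{H_l}\big(F_l(\theta)_i\big).$$
This is a complex function of the data $\xi=(X_l,Y_l)_l$. By Lemma A.1, it is square integrable and $\mathbb EZ=1$.

### B.2 Variance

**Proposition B.1.** $\mathbb E|Z-1|^2\le Ce^{-c\sqrt d}$.

*Proof.* The $i$-th rows of $F_l(\theta)$ and $F_l(\theta')$ have correlation $\rho_i=\cos(\theta_i-\theta_i')$. By Lemma A.1, (Z2) and (Z3), module $l$ contributes to $\mathbb E|Z|^2$ the factor
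$$\mathbb E_{O_l,O_l'}\prod_i\det(I-\rho_i^2H_l\overline{H_l'})^{-1/2}=\sum_\lambda\tau^{2|\lambda|}w_{k_l}(\lambda)\,\Omega_\lambda(\operatorname{diag}\rho^2).$$
The series, grouped by degree, converge uniformly because $\tau<1$. With $w(\boldsymbol\lambda)=\prod_lw_{k_l}(\lambda^l)$, we obtain
$$\mathbb E|Z-1|^2=\sum_{|\boldsymbol\lambda|\ge1}\tau^{2|\boldsymbol\lambda|}\,w(\boldsymbol\lambda)\,\varphi(\boldsymbol\lambda).\tag{5}$$

All terms in (5) are nonnegative. A second use of (Z2) gives, for $0<z<1$,
$$\sum_{\boldsymbol\lambda}w(\boldsymbol\lambda)z^{|\boldsymbol\lambda|}=e^{\kappa\Pi(z)/2}\le e^{d\,\Pi(z)/2}.\tag{6}$$
Taking $z=e^{-d/x}$ and using Lemma A.2(b),
$$\Lambda(x):=\sum_{|\boldsymbol\lambda|\le x}w(\boldsymbol\lambda)\le C^d\Big(1+\frac x{Md}\Big)^{d/2}\qquad(x\ge d).\tag{7}$$
Let $J=\delta^{-5}=d^{40d}$, and let $K$ be a large constant. We split (5) according to $j=|\boldsymbol\lambda|$.

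**Terms with $j\le Kd$.** By Lemma A.3(i), (6) and the first bound of Lemma A.2(b), these sum to at most
$$\exp\big(d\,\Pi(e^{-1/K})/2\big)-1\le Ce^{-c\sqrt d}.$$

**Terms with $Kd<j\le Md$.** By Lemma A.3(i) and (7), these sum to at most $C^dK^{-d/4}$, where $C$ does not depend on $K$. We fix $K$ so that this is at most $e^{-d}$.

**Terms with $Md<j\le J$, main part.** Put $t=\lfloor j/d^{408}\rfloor$. Consider the tuples with $j\le d^{410}$, together with those having $j>d^{410}$ and $\operatorname{ex}(\boldsymbol\lambda)\ge2t$. By parts (ii) and (iii) of Lemma A.3 respectively, they satisfy
$$\varphi(\boldsymbol\lambda)\le\big(C\sqrt{d/j}\,\log d\big)^d .$$
By (7), a block $x<j\le2x$ with $x\ge Md$ contributes at most
$$\Big(\frac{Cx}{Md}\Big)^{d/2}\big(C\sqrt{d/x}\,\log d\big)^d\le\Big(\frac{C\log d}{\sqrt M}\Big)^d .$$
There are $O(d\log d)$ such dyadic blocks, so the total is at most $e^{-d}$.

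**Terms with $d^{410}<j\le J$ and $\operatorname{ex}(\boldsymbol\lambda)<2t$.** In such a tuple, one partition has a row of length at least $j-2t$, and the others have total size at most $2t$. Fix the others and apply Lemma A.4 to that partition with $\ell=2t$. For each $j$, the total weight is at most
$$2Lj^4(Cd^{409})^{\sqrt d}\,\Lambda(6t)\le J^4\,(Cj/d^{409})^{d/2}.$$
Here we used (7) and $t\ge d^2$. Since $\log J\le d^2$, Lemma A.3(ii) gives $\varphi(\boldsymbol\lambda)\le(Cd^2\sqrt{d/j})^d$. Summing over $j$, these terms contribute at most
$$J^5(Cd^{-202})^d=(Cd^{-2})^d\le e^{-d}.$$

**Terms with $j>J$.** Using $\varphi\le1$ and (6), these sum to at most
$$\tau^Je^{d\,\Pi(\tau)/2}\le e^{-1/\delta}(C/\delta^2)^d\le e^{-d}.\qquad∎$$

## C Finding an exact scaling

Let $s_k(F)$ be the $k$-th smallest singular value of $F$, and define
$$\Delta(\xi)=\min_\theta\max_l s_{k_l}(F_l(\theta)).$$
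This is a $1$-Lipschitz function of $\xi$, which has $2Ld^2\le2d^3$ coordinates.

### C.1 Approximate solutions exist

**Lemma C.1.** $\mathbb P(\Delta>\delta)\le Ce^{-c\sqrt d}$.

*Proof.* For $|\zeta|\le\tau$, we have $|g_\zeta(x)|\le\delta^{-2}e^{x^2/4}$. Moreover, $g_\tau(x)=\delta^{-2}e^{-\tau x^2/(2\delta^4)}$.

Let $V_l$ consist of the $k_l$ columns of $O_l$ that correspond to the copies of $\zeta_1=1$. If $\Delta>\delta$, then for every $\theta$ and all $O_1,\dots,O_L$, some $l$ satisfies $\|F_l(\theta)V_l\|_F>\delta$, by the Courant–Fischer theorem. Hence
$$|Z|\le\delta^{-2d^3}\exp\Big(\frac{\|\xi\|^2}4-\frac\tau{2\delta^2}\Big).$$
The right side is below $1/2$ when $\|\xi\|^2\le1/\delta$. Markov's inequality now gives
$$\mathbb P(\Delta>\delta)\le4\,\mathbb E|Z-1|^2+2d^3\delta,$$
and Proposition B.1 applies. ∎

### C.2 Near misses are rare

**Lemma C.2.** $\mathbb P(0<\Delta\le\delta)\le e^{-d}$.

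*Proof.* Suppose that $\Delta(\xi)>0$, and let $\theta$ attain the minimum. Let $E_l$ be the part of the singular value decomposition of $F_l(\theta)$ that carries its $k_l$ smallest singular values. Put
$$v=\big(\operatorname{diag}(\cos\theta)E_l,\ \operatorname{diag}(\sin\theta)E_l\big)_l .$$
Then $\|v\|\le\sqrt d\,\Delta(\xi)$, and $\Delta(\xi-sv)\le(1-s)\Delta(\xi)$ for $0\le s\le1$. So $\|\nabla\Delta\|\ge d^{-1/2}$ almost everywhere on $\{\Delta>0\}$. With $f=\min(\Delta,2\delta)$, it follows that
$$\mathbb P(0<\Delta\le\delta)\le\sqrt d\,\sum_a\mathbb E|\partial_af|,\tag{8}$$
where $a$ runs over the coordinates of $\xi$.

Restrict $\xi$ to a line parallel to a coordinate axis, and fix $t>0$. On this line, $\{\Delta\le t\}$ is the projection of a set in $2d+1$ variables: the position on the line, and the cosines and sines of $\theta$. That set is defined by $d$ circle equations and by the condition that each $F_l^\top F_l-t^2I$ has at most $d-k_l$ positive eigenvalues.

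Descartes' rule of signs is exact for real-rooted polynomials. The eigenvalue condition therefore depends only on the signs of the coefficients of the characteristic polynomials. In all, at most $2d^2$ polynomials of degree at most $4d$ are involved.

The sign conditions of $m$ polynomials of degree at most $D$ in $n$ variables have at most $(CmD)^n$ connected components in total (Pollack and Roy, 1993). So on the line, $\{\Delta\le t\}$ is a union of at most $(Cd^3)^{2d+1}\le d^{7d}$ intervals.

By the coarea formula, the total variation of $f$ along the line is at most $4\delta d^{7d}$. The standard Gaussian density is at most one, so $\mathbb E|\partial_af|\le4d^{-d}$. Substituting in (8) proves the lemma. ∎

### C.3 Proofs of Theorem 4.2 and Corollary 4.3

**Part 1.** The matrices of rank at most $d-k$ form a variety of dimension $d^2-k^2$. The data for which $\mathbf k$ is attainable are a polynomial image of $\alpha$, the $X_l$, and one such matrix per module. They form a semialgebraic set of dimension at most $d+2Ld^2-\sum_lk_l^2<2Ld^2$, which has measure zero.

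**Part 2.** Lemmas C.1 and C.2 give $\mathbb P(\Delta=0)\ge1-Ce^{-c\sqrt d}$. On this event, some $\theta$ satisfies $\operatorname{rank}F_l(\theta)\le d-k_l$ for all $l$. Let $\mathcal E$ be the event that such a $\theta$ exists with all $\sin\theta_i\ne0$.

For $\psi\in[0,2\pi)^d$, the data $\xi^\psi=(F_l(\psi),F_l(\psi+\pi/2))_l$ have the same law as $\xi$. Their solutions are those of $\xi$ translated by $-\psi$. So if $\Delta(\xi)=0$, then $\xi^\psi\in\mathcal E$ for almost every $\psi$. Fubini's theorem gives $\mathbb P(\mathcal E)\ge\mathbb P(\Delta=0)$.

On $\mathcal E$, set $\alpha_i=\beta-\sigma\cot\theta_i$. Then
$$T_l-\operatorname{diag}(\alpha)W_l=\sigma\operatorname{diag}(\sin\theta)^{-1}F_l(\theta)$$
has rank at most $d-k_l$ for every $l$. ∎

**Corollary 4.3.** Among integer vectors with a given sum, $\sum_lk_l^2$ is smallest when the entries differ by at most one. Start from $k_l=k^\star$ for all $l$, and note that $L(k^\star+1)^2>d$. Raising one entry to $k^\star+1$ costs $2k^\star+1$. Raise as many entries as the budget $d$ allows, and apply Part 2 to the resulting vector. Part 1 shows that neither the common saving nor the total saving can be larger. ∎

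## D Extension to several base models

We prove Theorem 4.4. The impossibility statement is the dimension count of Appendix C.3 with $N$ in place of $d$ parameters.

For existence, assume that $\sum_lk_l^2\le N$ and all $k_l\ge1$. Let $\theta$ be uniform on the unit sphere of $\mathbb R^{N+1}$, and set
$$F_l(\theta)=\theta_0Y_l+\sum_{t=1}^N\theta_tW_{t,l},\qquad M=\Big\lfloor\frac d{2\sqrt N}\Big\rfloor,\qquad\delta=d^{-21N}.$$
Then $2Mk_l\le d$ and $M\ge\frac14\log^3d$. Define $\tau=1-\delta^4$, $J=\delta^{-5}$, $Z$ and $\Delta$ as before.

**Variance.** All rows now have the same correlation $\langle\theta,\theta'\rangle$. So (5) holds with
$$\varphi(\boldsymbol\lambda)=\mathbb E\langle\theta,\theta'\rangle^{2j}=\prod_{i=0}^{j-1}\frac{2i+1}{2i+N+1}\le\Big(1+\frac jN\Big)^{-N/2}.$$
Bounds (6) and (7) hold with $N$ in place of $d$. We split (5) into three ranges.

- For $j\le N\sqrt M$, concavity of the logarithm gives $\varphi\le e^{-j/\sqrt M}$. These terms sum to at most $\exp(CN\sqrt M e^{-\sqrt M})-1=o(1)$.
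- For $N\sqrt M<j\le J$, each dyadic block contributes at most $(C/\sqrt M)^{N/2}$, and there are $O(N\log d)$ blocks. The total is $o(1)$: use $M\ge\sqrt d/4$ if $N\le d$, and $M\to\infty$ if $N>d$.
- The terms with $j>J$ sum to at most $e^{-1/\delta}(C/\delta^2)^N=o(1)$.

**Exact solutions.** The data now have at most $2d^6$ coordinates. The proof of Lemma C.1, with prefactor $\delta^{-2Ld^2}$, gives $\mathbb P(\Delta>\delta)=o(1)$.

In the proof of Lemma C.2, take $v=(\theta_tE_l)_{t,l}$, which gives $\|\nabla\Delta\|\ge N^{-1/2}\ge1/d$. There are $N+2$ variables and at most $d^3+1$ polynomials of degree at most $4d$. Each sublevel set on a line thus has at most $(Cd^4)^{N+2}\le d^{13N}$ components. Hence
$$\mathbb P(0<\Delta\le\delta)\le d\cdot2d^6\cdot4\delta d^{13N}\le8/d .$$

Finally, a uniform rotation of $\mathbb R^{N+1}$ plays the role of the translation $\psi$. It shows that with probability $1-o(1)$ some solution has $\theta_0\ne0$. The coefficients $\alpha_t=\beta_t-\sigma\theta_t/\theta_0$ then attain $\mathbf k$. ∎
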